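# Necessary and Sufficient Conditions for $L_2$ Differentiability of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pupashenko, Ruckdeschel and Kohl obtained $L_2$ differentiability of a generalized linear model with random regressors from finiteness and continuity of its Fisher information. We replace continuity by a margin condition on the regressors which involves neither the error distribution nor the link. The resulting criterion is necessary and sufficient for binary, Poisson, extreme value and many other regressions, and we characterize the models for which it is sufficient. We also give a sharp bound on the dimension of the set where the margin condition fails, and an exact criterion for almost every realized design.

**Keywords.** Generalized linear models; $L_2$ differentiability; margin condition; heavy-tailed regressors. **MSC** 62F12, 62J12.

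## 1 Motivation

$L_2$ differentiability is the usual route to local asymptotic normality, and from there to efficiency bounds and optimally robust procedures; see Rieder (1994) or van der Vaart (1998). For linear regression it follows from finite Fisher information of location and square integrable regressors (Rieder 1994, Thm. 2.4.7).

Pupashenko, Ruckdeschel and Kohl (2015), henceforth PRK, extended this to generalized linear models (GLMs) whose error distribution has several parameters and need not form an exponential family. Their main result, Theorem 2.3, assumes (i) the conditions of Hájek (1972) for the error model, (ii) finite information at the true parameter, and (iii) integrated continuity of the information. The general criterion of van der Vaart (1998, Lem. 7.6) also requires continuous information. So does its recent extension to adaptive designs by Christensen, Stoltenberg and Hjort (2023, Lem. 2.1).

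Condition (iii) asks too much: in Poisson regression at $\beta=0$ it requires exponential moments where second moments suffice. It cannot simply be deleted, however, since even logistic regression can have finite information without being $L_2$ differentiable.

We determine what has to take its place. For one-parameter error models satisfying mild conditions, the GLM with regressor distribution $K$ is $L_2$ differentiable at $\beta_0$ **if and only if** its information is finite at the single point $\beta_0$ and

$$K\big(|x|>s\,(1+|x^T\beta_0|)\big)=o(s^{-2}),\qquad s\to\infty. \tag{1.1}$$

This condition limits the mass of long regressors that are nearly orthogonal to $\beta_0$. A small change of $\beta$ alters the response distribution at such a regressor substantially, even if the regressor contributes almost no information at $\beta_0$. We prove the criterion for error models with any number of parameters and without Hájek's conditions. Its sufficiency rests on one inequality for the error model, which we show to be indispensable.

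Two ingredients have relatives elsewhere. Condition (1.1) resembles the margin condition of Mammen and Tsybakov (1999). Chardon, Lerasle and Mourtada (2024) use margin assumptions, together with light tails, for finite-sample bounds in logistic regression. The differential inequality by which we check examples is a variant of self-concordance (Nesterov and Nemirovskii 1994), applied to GLMs by Bach (2010) and Ostrovskii and Bach (2021). To our knowledge, neither idea has been used to characterize $L_2$ differentiability.

Section 2 states the results, with Theorem 2.3 for random carriers and Theorem 2.8 for deterministic ones. Section 3 contains examples, and the appendix contains the proofs.

## 2 Main Results

Let $\mathcal Q=\{Q_\vartheta:\vartheta\in\Theta\}$, with $\Theta\subset\mathbb R^k$ open, be dominated by a $\sigma$-finite measure $\nu$.

**Definition 2.1.** $\mathcal Q$ is *$L_2$ differentiable* at $\vartheta$, with derivative $\Lambda\in L_2^k(Q_\vartheta)$ and Fisher information $\mathcal I^{\mathcal Q}_\vartheta=\mathrm E_\vartheta\Lambda\Lambda^T$, if

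$$\big\|\sqrt{dQ_{\vartheta+u}}-\sqrt{dQ_\vartheta}\,(1+\tfrac12u^T\Lambda)\big\|_{L_2(\nu)}=o(|u|).$$

Throughout, we assume only that the link $\ell:\mathbb R^k\to\Theta$ is differentiable and that $\mathcal Q$ is $L_2$ differentiable at each point of the range of $\ell$. Then $S(\theta)=2\sqrt{dQ_{\ell(\theta)}}$ is a Fréchet differentiable map from $\mathbb R^k$ to $L_2(\nu)$. Write $\Lambda_\theta$ for the $L_2$ derivative of $\theta\mapsto Q_{\ell(\theta)}$, and put

$$J(\theta)=\dot\ell(\theta)^T\mathcal I^{\mathcal Q}_{\ell(\theta)}\dot\ell(\theta),\qquad d(\theta,\theta')=\|S(\theta)-S(\theta')\|,\qquad\langle a\rangle=\sqrt{1+a^2}.$$

Note that $d^2\le8$.

As in PRK, vectors $x,\beta\in\mathbb R^p$ are split into blocks $x_h,\beta_h\in\mathbb R^{p_h}$, $h=1,\dots,k$. The linear predictor is $x\star\beta=(x_h^T\beta_h)_{h\le k}$. The chain rule gives the conditional score

$$\Lambda^{\mathcal P}_\beta(x,y)=\big(\Lambda_{x\star\beta,h}(y)\,x_h\big)_{h\le k}. \tag{2.1}$$

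Its covariance matrix $I_\beta(x)$ given $x$ has trace

$$\tau_\beta(x)=\sum_h|x_h|^2J_{hh}(x\star\beta).$$

We fix $\beta_0$ and write $\tau=\tau_{\beta_0}$.

### 2.1 Random Carriers

For a probability measure $K$ on $\mathbb R^p$, the GLM is

$$\mathcal P=\big\{P_\beta(dx,dy)=Q_{\ell(x\star\beta)}(dy)\,K(dx):\beta\in\mathbb R^p\big\}.$$

Condition (ii) of PRK is equivalent to

$$\int\tau\,dK<\infty. \tag{F}$$

Choose a set $H\subset\{1,\dots,k\}$ of blocks, possibly empty, and define

$$Z_h(x)=\frac{|x_h|}{\langle x_h^T\beta_{0,h}\rangle},\qquad Z^2=\sum_{h\in H}Z_h^2 .$$

The *margin condition* for these blocks is

$$\lim_{s\to\infty}s^2K(Z>s)=0. \tag{M}$$

It holds if and only if it holds for each $Z_h$, $h\in H$. For $k=1$ we take $H=\{1\}$ unless stated otherwise, and then (M) is equivalent to (1.1).

The next two properties concern $\mathcal Q$ and $\ell$ only.

**Definition 2.2.** Coordinate $h$ is *separating* if there are $c,T>0$ such that $d(\theta,\theta')\ge c$ whenever $\theta_h\ge T$, $\theta'_h\le-T$, and $\theta,\theta'$ agree in all other coordinates.

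Put

$$N(\theta,u)^2=\sum_{h=1}^ku_h^2J_{hh}(\theta),\qquad V(\theta,u)^2=\sum_{h\in H}\frac{u_h^2}{\langle\theta_h\rangle^2}.$$

The *Dini condition* holds if there are $C<\infty$ and a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\psi(v)v^{-3}dv<\infty$ such that

$$d(\theta,\theta+u)^2\le C\,N(\theta,u)^2+\psi\big(V(\theta,u)\big)\qquad\text{for all }\theta,u\in\mathbb R^k. \tag{D}$$

**Theorem 2.3.**

(a) *If $\mathcal P$ is $L_2$ differentiable at $\beta_0$, then (F) holds, the derivative is (2.1), and the Fisher information is $\int I_{\beta_0}\,dK$. If, in addition, every $h\in H$ is separating, then (M) holds.*

(b) *Under (D), conditions (F) and (M) imply that $\mathcal P$ is $L_2$ differentiable at $\beta_0$.*

(c) *Let $p_h\ge2$ and $\beta_{0,h}\neq0$ for all $h$. If (D) fails, there is a $K$ satisfying (F) and (M) for which $\mathcal P$ is not $L_2$ differentiable at $\beta_0$.*

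*In particular, if (D) holds and every $h\in H$ is separating, then for all $K$ and $\beta_0$,*

$$\mathcal P\text{ is }L_2\text{ differentiable at }\beta_0\iff\text{(F) and (M) hold.}$$

Since $Z\le|x|$, condition (M) is automatic for square integrable regressors. Under (D), condition (F) alone is then necessary and sufficient. For $H=\emptyset$, parts (b) and (c) identify the models in which (F) alone suffices for every $K$.

Condition (D) can be checked from the diagonal of $J$. Call a $C^1$ function on $\mathbb R$ *tame* if, outside a bounded interval, it is definable in an o-minimal expansion of the real field. We use two facts about this notion: definability is preserved by algebraic operations, composition and differentiation, and definable functions of one variable are eventually monotone (van den Dries 1998).

There is an o-minimal structure defining $\exp$ and $\Gamma$ on $(0,\infty)$ (van den Dries and Speissegger 2000). Its Pfaffian closure is o-minimal and closed under antiderivatives (Speissegger 1999). Hence every $C^1$ function *in closed form* is tame. By this we mean a function built from $\exp$, $\log$, $\arctan$, the normal distribution function and $\Gamma|_{(0,\infty)}$ by the operations above, possibly piecewise on finitely many intervals.

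**Proposition 2.4.** *Let $a_h(\theta)=J_{hh}(\theta)+\mathbf 1_{\{h\in H\}}\langle\theta_h\rangle^{-2}$.*

(a) *Condition (D) holds, with $\psi(v)$ a multiple of $\min(v^3,1)$, if all $a_h$ are positive and, for some $L<\infty$, the following derivatives exist and satisfy*

$$|\partial_ja_h|\le L\,a_h\sqrt{a_j}\quad\text{on }\mathbb R^k,\qquad1\le j\le h\le k. \tag{2.2}$$

(b) *If $k=1$ and $J$ is tame, then (2.2) holds.*

No growth restriction is placed on $J$ in (b), and $J$ may have zeros.

**Corollary 2.5.** *Let $k=1$, let $J$ be tame, and let $\theta\mapsto Q_{\ell(\theta)}(B)$ be monotone and nonconstant for some event $B$. Then $\mathcal P$ is $L_2$ differentiable at $\beta_0$ if and only if $\int|x|^2J(x^T\beta_0)\,K(dx)<\infty$ and (1.1) holds.*

*If moreover $J>0$, both conditions hold whenever $\int\tau_\beta\,dK$ is bounded for $\beta$ near $\beta_0$.*

We next consider models without (D). With $|\cdot|$ the Frobenius norm, condition (iii) of PRK reads

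$$\lim_{\beta\to\beta_0}\int\big|\,|I_\beta|-|I_{\beta_0}|\,\big|\,dK=0. \tag{C}$$

Their condition (i) and their $C^1$ link make $S$ continuously differentiable (PRK, Prop. 2.2 and Lem. A.1). So part (a) below contains their Theorem 2.3. It is proved by their Vitali argument, and it shows that (C) is exactly the condition for continuity of the derivative.

**Proposition 2.6.** *Let $S$ be continuously differentiable.*

(a) *Assume (F). Then (C) holds if and only if $\Lambda^{\mathcal P}_\beta\sqrt{dP_\beta}\to\Lambda^{\mathcal P}_{\beta_0}\sqrt{dP_{\beta_0}}$ in $L_2$ as $\beta\to\beta_0$. In that case $\mathcal P$ is $L_2$ differentiable at $\beta_0$.*

(b) *Let $k=1$. Then $\mathcal P$ is $L_2$ differentiable at every Lebesgue point of $\beta\mapsto\int\tau_\beta\,dK$ at which this function is finite. In particular, this holds almost everywhere in each open set on which the function is integrable.*

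Almost-everywhere results go back to Le Cam (1970), who assumed a pointwise Lipschitz bound on the Hellinger distance. Part (b) needs only integrability, in every dimension $p$. Under moment conditions, the exceptional set for (M) can be bounded more precisely.

**Theorem 2.7.** *Let $1\le\alpha<2$.*

(a) *If $\int|x|^\alpha dK<\infty$, then $\int Z^2dK<\infty$, and hence (M) holds, for all $\beta_0$ outside a set of $(p+1-\alpha)$-dimensional Hausdorff measure zero.*

(b) *Let $k=1$ and $p\ge2$. There is a $K$ with $\int|x|^\alpha dK<\infty$ for which the set where (M) fails has Hausdorff dimension $p+1-\alpha$. For the standard multivariate Cauchy distribution, which has all moments of order below one, (M) fails at every $\beta_0$.*

### 2.2 Deterministic Carriers

Define the conditional distance and remainder by

$$D_t(x)=d\big(x\star\beta_0,\,x\star(\beta_0+t)\big),$$

$$R_t(x)=\big\|S(x\star(\beta_0+t))-S(x\star\beta_0)-\dot S(x\star\beta_0)(x\star t)\big\|.$$

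For fixed regressors $x_{n,1},\dots,x_{n,n}$ and independent responses, put $\mathcal I_n=\sum_iI_{\beta_0}(x_{n,i})$ and $t_n=\mathcal I_n^{-1/2}t$. Following Rieder (1994, Def. 2.3.8) and PRK (Def. 2.5), the array is *$L_2$ differentiable at $\beta_0$ with derivative (2.1)* if two conditions hold. First, the centered variables $t_n^T\Lambda^{\mathcal P}_{\beta_0}(x_{n,i},\cdot)$ satisfy the Lindeberg condition for each $t$. Second,

$$\lim_{n\to\infty}\sup_{|t|\le b}\sum_{i=1}^nR_{t_n}(x_{n,i})^2=0\qquad\text{for all }b<\infty. \tag{2.3}$$

We treat designs $x_{n,i}=x_i$ that are drawn independently from $K$ and then held fixed. The exact condition is now slightly stronger than (M).

**Theorem 2.8.** *Assume (D), let every $h\in H$ be separating, and let $\int I_{\beta_0}dK$ be finite and nonsingular. If $\int Z^2dK<\infty$, then for almost every design the array is $L_2$ differentiable at $\beta_0$ with derivative (2.1). If $\int Z^2dK=\infty$, this fails for almost every design.*

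**Remark 2.9.** We make no claim for arbitrary triangular arrays. For these, the Lindeberg condition and conditions on $J$ are not enough.

Let $Q_\theta$ be bivariate normal with unit covariance and mean $\gamma(\theta)=\int_0^\theta(\cos s^2,\sin s^2)\,ds$. Take the identity link, $\beta_0=1$ and $x_{n,i}=n$. Then $J\equiv1$, and the Lindeberg condition holds because the scores are Gaussian. For $t=1$, integration by parts gives

$$D_{t_n}(n)\le|\gamma(n+n^{-1/2})-\gamma(n)|\le1/n.$$

Hence $R_{t_n}(n)\ge n^{-1/2}-n^{-1}$, and (2.3) fails. This example meets all the hypotheses of Theorem 2.6 in the arXiv version of PRK, which therefore needs a further assumption.

## 3 Examples

**Example 3.1 (Location models).** In linear regression $J$ is a positive constant, so (2.2) holds with $H=\emptyset$. The criterion reduces to the known condition $\int|x|^2dK<\infty$.

In contrast, (D) fails for $\mathcal N(\theta+\sin\theta,1)$. At $\theta=(2n+1)\pi$ and $u=1$ we have $N=0$ and $V\to0$, while $d$ is a positive constant.

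**Example 3.2 (Binary and Poisson regression).** For binary responses with success probability $G(\theta)$ we have $J=G'^2/(G(1-G))$. This is tame for the logit, probit, complementary log-log and Cauchy links. For Poisson regression with log link, $J=e^\theta$. Corollary 2.5 applies to all five models with $B=\{0\}$.

For the four binary links, $\langle\theta\rangle^2J(\theta)$ is bounded, so $\int Z^2dK<\infty$ implies (F). By Theorem 2.7, a moment of order $\alpha\in[1,2)$ therefore confines non-differentiability to a set of dimension at most $p+1-\alpha$. This bound is attained when $p\ge2$. In particular, a first moment gives $L_2$ differentiability almost everywhere.

The Poisson model is $L_2$ differentiable at $\beta_0=0$ exactly when $\int|x|^2dK<\infty$, whereas (C) requires an exponential moment.

To compare the conditions, take the logit or the Poisson model with $p=2$ and $\beta_0=(-1,0)$. Let $K$ put mass $w_n$ at $z_n=(n,n2^n)$, $n\ge1$. Then $Z(z_n)\asymp2^n$ and $\tau(z_n)\asymp n^24^ne^{-n}$.

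- If $w_n\propto4^{-n}$, the information at $\beta_0$ is finite and nonsingular, but (M) fails. So $\mathcal P$ is not $L_2$ differentiable at $\beta_0$.
- If $w_n\propto4^{-n}/n$, both (F) and (M) hold, so $\mathcal P$ is $L_2$ differentiable at $\beta_0$. At $\beta=(-1,2^{-n})$, however, the point $z_n$ alone contributes information of order $n$. Thus the information is unbounded near $\beta_0$, and (C) fails. Since $\int Z^2dK=\infty$, this example also separates Theorems 2.3 and 2.8.

**Example 3.3 (GEVD and GPD regression).** The three-parameter generalized extreme value family is $L_2$ differentiable whenever the shape satisfies $\xi>-1/2$, including $\xi=0$ (Bücher and Segers 2017, Prop. 3.2). Take

$$\mu=\theta_1,\qquad\sigma=e^{\theta_2},\qquad\xi=g(\theta_3),$$

where $g:\mathbb R\to(-1/2,\infty)$ is any nonconstant monotone $C^2$ function in closed form, for instance $g=\exp$. By equivariance,

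$$J_{11}=\sigma^{-2}c_1(\xi),\qquad J_{22}=c_2(\xi),\qquad J_{33}=g'(\theta_3)^2c_3(\xi),$$

where the $c_h>0$ are the diagonal entries of the information at $\mu=0$, $\sigma=1$. Substituting $w=(1+\xi y)^{-1/\xi}$ in the shape score gives

$$c_3(\xi)=\int_0^\infty\Big(\log w+(1+\xi-w)\frac{w^\xi-1-\xi\log w}{\xi^2}\Big)^2e^{-w}\,dw .$$

By dominated convergence, $c_3$ is analytic on $(-1/2,\infty)$. For $\xi\ne0$, expanding the square expresses it through rational functions and derivatives of $\Gamma$ at positive arguments. So $J_{33}$ is tame.

Take $H=\{3\}$. All derivatives in (2.2) vanish except $\partial_3a_3$, which is covered by Proposition 2.4(b). Coordinate 3 is separating, because the event $\{y>\mu+\sigma\}$ has probability $1-\exp(-(1+\xi)^{-1/\xi})$, which increases strictly in $\xi$. Hence the regression is $L_2$ differentiable at $\beta_0$ if and only if

$$\int\Big(|x_1|^2\frac{c_1(\xi)}{\sigma^2}+|x_2|^2c_2(\xi)+|x_3|^2g'(\theta_3)^2c_3(\xi)\Big)dK<\infty\quad\text{and}\quad s^2K(Z_3>s)\to0,$$

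where $\theta=x\star\beta_0$.

The generalized Pareto family with known threshold is $L_2$ differentiable for $\xi>-1/2$, with $c_2=1/(1+2\xi)$ and $c_3=2/((1+\xi)(1+2\xi))$; see PRK (Ex. 3.3). Here $\{y>\sigma\}$ has probability $(1+\xi)^{-1/\xi}$. The same argument gives the same criterion, without the location term.

## A Proofs

Constants denoted by $C$ may change from line to line.

### A.1 Auxiliary results

An everywhere differentiable real function with integrable derivative is the integral of its derivative (Rudin 1987, Thm. 7.21). Apply this to the inner products of $s\mapsto S(\theta+su)$ with unit vectors. The Cauchy–Schwarz inequality then gives

$$d(\theta,\theta+u)^2\le\int_0^1u^TJ(\theta+su)\,u\,ds. \tag{A.1}$$

Since $\|\dot S(x\star\beta_0)(x\star t)\|^2=t^TI_{\beta_0}(x)t\le|t|^2\tau(x)$, we also have

$$|D_t-R_t|\le|t|\sqrt\tau. \tag{A.2}$$

The first lemma is the standard Vitali argument, as in Hájek (1972) and PRK.

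**Lemma A.1.** *The following are equivalent.*

1. *$\mathcal P$ is $L_2$ differentiable at $\beta_0$.*
2. *(F) holds and $\int R_t^2dK=o(|t|^2)$.*
3. *For every sequence $0\ne t_n\to0$, the functions $D_{t_n}^2/|t_n|^2$ are uniformly $K$-integrable.*

*In this case the derivative is (2.1).*

*Proof.* Assume 1. Along each coordinate direction, the difference quotients of $\beta\mapsto S(x\star\beta)$ converge in $L_2(K;L_2(\nu))$. They also converge for each fixed $x$, to the limit given by the chain rule. The two limits agree $K$-a.e., which identifies the derivative and gives 2. Conversely, 2 gives 1 by definition, and it gives 3 by (A.2).

Assume 3. Fatou's lemma along the coordinate directions yields (F). By (A.2), the functions $R_{t_n}^2/|t_n|^2$ are then uniformly integrable. They tend to zero pointwise, so Vitali's theorem gives 2. ∎

Each $D_t$ is bounded. Hence 3 holds as soon as $D_t^2/|t|^2$ has a majorant that converges in $L_1(K)$ as $t\to0$.

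**Lemma A.2.** *Let $h$ be separating with constants $c,T$, and put $A=(1+T)\sqrt{p_h}$. Let $e_{h,i}$ be the unit coordinate vectors of block $h$. If $Z_h(x)>s>0$, then $D_t(x)\ge c/2$ for one of the $2p_h$ vectors $t=\pm(A/s)e_{h,i}$.*

*Proof.* Let $\theta=x\star\beta_0$ and choose $i$ with $|x_{h,i}|\ge|x_h|/\sqrt{p_h}$. Then

$$A|x_{h,i}|/s>(1+T)\langle\theta_h\rangle\ge|\theta_h|+T.$$

So one sign moves $\theta_h$ above $T$ and the other moves it below $-T$, while the other coordinates stay fixed. The two resulting predictors are at $d$-distance at least $c$. One of them is therefore at $d$-distance at least $c/2$ from $\theta$. ∎

Finally, let $k=1$, and let $\bar\tau_\varepsilon(x)$ be the average of $\tau_\beta(x)$ over the ball $|\beta-\beta_0|\le2\varepsilon$. For $x\neq0$ and $\beta$ uniform on this ball, $x^T(\beta-\beta_0)$ has density at least $\kappa/(\varepsilon|x|)$ on $[-\varepsilon|x|,\varepsilon|x|]$, where $\kappa>0$ depends only on $p$. With $\theta=x^T\beta_0$, this gives

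$$\bar\tau_\varepsilon(x)\ge\kappa\,\frac{|x|}{\varepsilon}\int_{\theta-\varepsilon|x|}^{\theta+\varepsilon|x|}J(s)\,ds. \tag{A.3}$$

### A.2 Proof of Theorem 2.3

**(a)** The first assertion is contained in Lemma A.1. Let $h$ be separating. Sum over the $2p_h$ vectors $t$ of Lemma A.2 and use (A.2):

$$\frac{c^2}4K(Z_h>s)\le\sum_t\int_{\{Z_h>s\}}D_t^2\,dK\le2\sum_t\int R_t^2\,dK+\frac{4p_hA^2}{s^2}\int_{\{Z_h>s\}}\tau\,dK.$$

Both terms on the right are $o(s^{-2})$, by Lemma A.1 and (F).

**(b)** For $\theta=x\star\beta_0$ and $u=x\star t$ we have $N^2\le|t|^2\tau$ and $V\le|t|Z$. Thus (D) gives

$$D_t^2\le C|t|^2\tau+\psi(|t|Z). \tag{A.4}$$

Since $\psi$ is nondecreasing and $\psi(v)v^{-3}$ is integrable,

$$\psi(v)\le Cv^2\quad(v\ge0),\qquad\sum_{j\in\mathbb Z}4^j\psi(2^{-j})<\infty. \tag{A.5}$$

By (M), the function $m(s)=s^2K(Z>s)$ is bounded on $(0,\infty)$ and vanishes at infinity. Splitting according to $2^{-j-1}<\varepsilon Z\le2^{-j}$, we get

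$$\varepsilon^{-2}\int\psi(\varepsilon Z)\,dK\le\sum_{j\in\mathbb Z}4^{j+1}\psi(2^{-j})\,m(2^{-j-1}/\varepsilon).$$

The right side tends to zero as $\varepsilon\to0$, by dominated convergence. So the majorant of $D_t^2/|t|^2$ in (A.4) converges to $C\tau$ in $L_1(K)$, and Lemma A.1 applies.

**(c)** We build $K$ from finitely supported pieces $K_n$, each of which obstructs differentiability at one scale.

*Choice of predictors.* Fix $n\ge1$ and put

$$\psi_n(v)=\sup\big\{\big(d(\theta,\theta+u)^2-2^nN(\theta,u)^2\big)_+:V(\theta,u)\le v\big\}.$$

This function is nondecreasing and bounded by 8, and the inequality in (D) holds with $C=2^n$ and $\psi=\psi_n$. As the Dini condition fails, $\int_0^1\psi_n(v)v^{-3}dv=\infty$. Therefore $\sum_{j\ge0}4^j\psi_n(2^{-j})=\infty$, and by monotonicity every term is positive.

For each $j\ge0$ choose a pair $(\theta^j,u^j)$ whose values of $d$, $N$ and $V$ satisfy

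$$V_j\le2^{-j},\qquad d_j^2-2^nN_j^2\ge\tfrac12\psi_n(2^{-j}).$$

For a sufficiently large integer $r$ we then have

$$W:=\sum_{j=0}^r4^jd_j^2\ge2^n,\qquad\sum_{j=0}^r4^jN_j^2\le2^{-n}W.$$

*Choice of regressors.* Fix unit vectors $e_h\perp\beta_{0,h}$ in $\mathbb R^{p_h}$, and let $e=(e_1,\dots,e_k)$. For $\varepsilon>0$ define

$$x_h^j=\theta_h^j\frac{\beta_{0,h}}{|\beta_{0,h}|^2}+\frac{u_h^j}{\varepsilon}e_h,\qquad K_n=\frac{\varepsilon^2}{W}\sum_{j=0}^r4^j\delta_{x^j}.$$

Then $x^j\star\beta_0=\theta^j$ and $x^j\star(\varepsilon e)=u^j$. Moreover, $\tau(x^j)$ equals $N_j^2/\varepsilon^2$ plus a term that does not depend on $\varepsilon$. We can therefore choose $\varepsilon=\varepsilon_n\le2^{-n}$ so small that

$$K_n(\mathbb R^p)\le2^{-n},\qquad\int\tau\,dK_n\le2^{1-n},\qquad\int D_{\varepsilon_ne}^2\,dK_n=\varepsilon_n^2. \tag{A.6}$$

With $b^2=\sum_h|\beta_{0,h}|^{-2}$ we have $Z(x^j)^2\le b^2+4^{-j}/\varepsilon_n^2$. If $s>2b$ and $Z(x^j)>s$, it follows that $4^j<4/(3s^2\varepsilon_n^2)$. Summing the geometric series gives

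$$s^2K_n(Z>s)\le2/W\le2^{1-n}\qquad(s>2b). \tag{A.7}$$

*Conclusion.* Let $K$ be $\sum_nK_n$, with the remaining mass placed at $0$. Condition (F) follows from (A.6). For each $n$, the left side of (A.7) vanishes for large $s$, so (M) follows by dominated convergence.

If $\mathcal P$ were $L_2$ differentiable at $\beta_0$, then (A.2), (A.6) and Lemma A.1 would give

$$\varepsilon_n^2\le2\int R_{\varepsilon_ne}^2\,dK+2k\varepsilon_n^2\int\tau\,dK_n=o(\varepsilon_n^2),$$

a contradiction. ∎

### A.3 Proof of Proposition 2.4

**(a)** We may assume $L\ge1$. Fix $\theta,u$ and put $\eta^2=\sum_hu_h^2a_h(\theta)=N^2+V^2$.

Suppose first that $\eta\le1/(4kL)$. Join $\theta$ to $\theta+u$ by $k$ segments, the $j$th of which changes only coordinate $j$. We show by induction on $j$ that, on the first $j$ segments,

$$|\log a_h-\log a_h(\theta)|\le4jL\eta\qquad\text{for all }h\ge j. \tag{A.8}$$

At the start of segment $j$ we have $a_j\le4a_j(\theta)$. This is trivial for $j=1$, and otherwise it follows from the induction hypothesis. By (2.2), $|\partial_j(a_j^{-1/2})|\le L/2$. Since $|u_j|\le\eta\,a_j(\theta)^{-1/2}$, on all of segment $j$ we get

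$$a_j^{-1/2}\ge\tfrac12(1-L\eta)\,a_j(\theta)^{-1/2}\ge\tfrac14a_j(\theta)^{-1/2}.$$

By (2.2) again, for $h\ge j$ the function $\log a_h$ changes along this segment by at most $4L|u_j|\sqrt{a_j(\theta)}\le4L\eta$. This proves (A.8).

Consequently, $a_h\le(1+8kL\eta)a_h(\theta)$ on segment $h$. If $h\in H$, then $|u_h|\le\eta\langle\theta_h\rangle$, so the added term in $a_h$ is at least $(1-2\eta)\langle\theta_h\rangle^{-2}$ on that segment. For every $h$ it follows that

$$J_{hh}\le J_{hh}(\theta)+10kL\eta\,a_h(\theta)\quad\text{on segment }h.$$

Apply (A.1) to each segment. The triangle and Cauchy–Schwarz inequalities give

$$d(\theta,\theta+u)^2\le k\,(N^2+10kL\eta^3).$$

If $\eta>1/(4kL)$, we use $d^2\le8$ instead. In both cases $d^2\le kN^2+C\min(\eta^3,1)$. Finally, $\eta\le\sqrt2\max(N,V)$ implies

$$\min(\eta^3,1)\le2^{3/2}\big(N^2+\min(V^3,1)\big),$$

which proves (D).

**(b)** Write $a_1^{-1/2}=\langle\theta\rangle\rho(\theta)$, where $\rho=(1+\langle\theta\rangle^2J)^{-1/2}\in(0,1]$. The function $\theta\rho'(\theta)$ is definable outside a bounded interval, so it has limits in $[-\infty,\infty]$ as $\theta\to\pm\infty$. A nonzero limit would make $\rho$ unbounded, by integration. So both limits are zero, and the continuous function $\langle\theta\rangle\rho'(\theta)$ is bounded. Hence $(a_1^{-1/2})'$ is bounded, which is (2.2). ∎

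### A.4 Proof of Corollary 2.5

We have $|Q_{\ell(\theta)}(B)-Q_{\ell(\theta')}(B)|\le d(\theta,\theta')/2$, so the single coordinate is separating. The equivalence follows from Theorem 2.3 and Proposition 2.4.

Now let $J>0$, and let $\int\tau_\beta\,dK$ be bounded near $\beta_0$. Then (F) holds. Write $\theta=x^T\beta_0$. If $Z(x)>2/\varepsilon$, then $\varepsilon|x|>2\langle\theta\rangle\ge|\theta|+1$, and (A.3) gives

$$\bar\tau_\varepsilon(x)\ge2\kappa\,\varepsilon^{-2}\langle\theta\rangle\int_{-1}^1J(s)\,ds.$$

Since $\int\bar\tau_\varepsilon\,dK$ is bounded for small $\varepsilon$, we obtain $s^2K(Z>s,\,|\theta|>T)\le C/T$ for all $T>0$ and all large $s$.

On $\{|\theta|\le T\}$ we have $Z^2\le\tau/\min_{[-T,T]}J$, which is integrable. Hence $s^2K(Z>s,\,|\theta|\le T)\to0$. Letting first $s$ and then $T$ tend to infinity proves (M). ∎

### A.5 Proof of Proposition 2.6

**(a)** Let $\beta_n\to\beta_0$. For each $x$, the function $\Lambda^{\mathcal P}_{\beta_n}(x,\cdot)\sqrt{dQ_{\ell(x\star\beta_n)}}$ converges in $L_2^p(\nu)$ to its value at $\beta_0$. Its squared norm is $\tau_{\beta_n}(x)$, and $|I_\beta|\le\tau_\beta\le\sqrt p\,|I_\beta|$.

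By Vitali's theorem, each of the two convergences in the statement holds along $(\beta_n)$ if and only if $(\tau_{\beta_n})$ is uniformly integrable from some index on. This proves the equivalence. In that case $\tau_\beta\to\tau$ in $L_1(K)$, and (A.1) gives

$$D_t^2/|t|^2\le\int_0^1\tau_{\beta_0+st}\,ds\longrightarrow\tau\quad\text{in }L_1(K).$$

Now apply Lemma A.1.

**(b)** By (A.1) and (A.3), $D_t^2/|t|^2\le\bar\tau_{|t|}/\kappa$. Continuity of $J$ gives $\bar\tau_\varepsilon\to\tau$ pointwise. At a Lebesgue point as in the statement, Fubini's theorem gives $\int\bar\tau_\varepsilon\,dK\to\int\tau\,dK<\infty$. By Scheffé's lemma the convergence holds in $L_1(K)$, and Lemma A.1 applies. The last assertion follows from Lebesgue's differentiation theorem. ∎

### A.6 Proof of Theorem 2.7

**(a)** Suppose that the Borel set $E$ of parameters with $\int Z^2dK=\infty$ has positive $(p+1-\alpha)$-dimensional measure. By Frostman's lemma (Mattila 1995, Thm. 8.8), there is a finite measure $\lambda\ne0$ with compact support in $E$ that gives each ball of radius $w$ mass at most $w^{p+1-\alpha}$.

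For $w\le1$, the part of this support within distance $w$ of a hyperplane can be covered by $Cw^{1-p}$ balls of radius $w$. Its mass is thus at most $Cw^{2-\alpha}$. The same bound holds for $w>1$ because $\lambda$ is finite. For $x_h\ne0$ we obtain

$$\int\frac{|x_h|^2}{\langle x_h^T\beta_h\rangle^2}\,\lambda(d\beta)\le|x_h|^2\sum_{j\ge0}4^{1-j}\,C\Big(\frac{2^j}{|x_h|}\Big)^{2-\alpha}\le C|x_h|^\alpha .$$

Integrating with respect to $K$ shows that $\int Z^2dK<\infty$ for $\lambda$-almost every parameter. This contradicts the choice of $\lambda$.

**(b)** Let $0<\gamma<2-\alpha$, and take a self-similar Cantor set $\mathcal C\subset[0,1]$ of dimension $\gamma$. For each $n$, cover $\mathcal C$ by at most $C2^{n\gamma}$ intervals of length $2^{-n}$ with centers in $[0,1]$. For each center $a$, put mass $4^{-n}$ at $x=2^n(-a,1,0,\dots,0)$. The resulting measure $K_\gamma$ is finite and has a finite moment of order $\alpha$, because $\gamma+\alpha<2$.

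Let $\beta$ have first coordinate $b_1\in[1,2]$ and second coordinate $b_2$ with $b_2/b_1\in\mathcal C$. Such $\beta$ form a set of dimension $p-1+\gamma$. For each $n$, some atom of level $n$ satisfies $|x^T\beta|\le1$, and hence $Z(x)>2^{n-1}$. Thus $K_\gamma(Z>2^{n-1})\ge4^{-n}$, and (M) fails at $\beta$.

Now take $\gamma_i\uparrow2-\alpha$. Combine the $K_{\gamma_i}$ with positive, sufficiently fast decreasing weights into a probability measure with finite moment of order $\alpha$. Its exceptional set has dimension at least $p+1-\alpha$, and equality follows from (a).

For the Cauchy distribution, $|x|$ and $x/|x|$ are independent, and the latter is uniform on the sphere. For fixed $\beta$ and large $s$, each of the events $\{2s<|x|\le4s\}$ and $\{|x^T\beta|/|x|\le1/(4s)\}$ has probability at least a positive multiple of $1/s$. Together they imply $Z>s$. So (M) fails at $\beta$. ∎

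### A.7 Proof of Theorem 2.8

By the strong law of large numbers, $\mathcal I_n/n$ converges almost surely to a positive definite matrix. Hence $|t_n|\asymp|t|/\sqrt n$, uniformly in $t$.

Let $\int Z^2dK<\infty$, and put $\omega_\delta=\sup_{0<|t|\le\delta}R_t^2/|t|^2$. This function is measurable, by continuity in $t$. It tends to zero pointwise as $\delta\to0$, and $\omega_\delta\le C(\tau+Z^2)$ by (A.2), (A.4) and (A.5). The strong law shows that almost surely, for all $b$ and all rational $\delta>0$,

$$\limsup_n\sup_{|t|\le b}\sum_{i\le n}R_{t_n}(x_i)^2\le Cb^2\int\omega_\delta\,dK.$$

The right side tends to zero with $\delta$, which proves (2.3).

For the Lindeberg condition, let $f_r(x)$ be the conditional expectation of $|\Lambda^{\mathcal P}_{\beta_0}|^2\mathbf 1\{|\Lambda^{\mathcal P}_{\beta_0}|>r\}$ given $x$. For each $r\in\mathbb N$, every Lindeberg sum is eventually at most $C|t|^2n^{-1}\sum_{i\le n}f_r(x_i)$. This bound converges almost surely to $C|t|^2\int f_r\,dK$, which tends to zero as $r\to\infty$ by (F).

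Now let $\int Z_h^2dK=\infty$ for some $h\in H$. By the two Borel–Cantelli lemmas, almost surely $Z_h(x_n)>\sqrt n$ infinitely often and $\tau(x_n)/n\to0$. For each $n$ with $Z_h(x_n)>\sqrt n$, Lemma A.2 and (A.2) provide a vector $t'$ with $|t'|=A/\sqrt n$ and

$$R_{t'}(x_n)\ge c/2-A\sqrt{\tau(x_n)/n}.$$

The vectors $\mathcal I_n^{1/2}t'$ stay bounded, so (2.3) fails. ∎
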